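# A SHORT PROOF OF THE MARCUS–ZINN BOUNDED LAW OF THE ITERATED LOGARITHM FOR WEIGHTED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Marcus and Zinn showed that, for independent observations and a non-decreasing weight, an almost sure bound on a real Rademacher sum passes to the weighted empirical process, under a condition on the means of the large terms. We prove their theorem from the inequalities of Lévy and Jensen, without blocking, by treating the sequence of normalized sums as one random vector. With all suprema taken over the same half-line, their bound $1120\lambda+20\beta$ becomes $2\lambda+\beta/2$, which is best possible for general multipliers. Given the bound on the Rademacher sum, the proof also yields a necessary and sufficient condition for the bounded law.

*AMS subject classifications.* Primary 60F15; secondary 60B12, 60E15.

*Key words and phrases.* Weighted empirical process, law of the iterated logarithm, Lévy's inequality, symmetrization.

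## 0. Introduction.

The main theorem of Marcus and Zinn [8, Theorem 0.3] reduces the bounded law of the iterated logarithm for a weighted empirical process to the same law for a sum of real random variables. The observations need not have a common distribution, and the normalizing sequence need not be regular. We show that the theorem follows from a single application of an elementary finite dimensional inequality.

Throughout, $\{(\eta_k,X_k)\}_{k\ge1}$ are independent pairs of real random variables with $X_k\ge0$ and $E|\eta_k|<\infty$, and $\{\varepsilon_k\}$ is a Rademacher sequence independent of them. The weight $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing, and $0<b_1\le b_2\le\cdots\to\infty$. The variable $t$ ranges over a fixed set $T$, which may be either $[0,\infty)$ or $(0,\infty)$, and $\|g\|=\sup_{t\in T}|g(t)|$. (Remark 3.2 explains why one range must be used throughout.) Put

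$$\xi_k=\eta_k\psi(X_k),\qquad S_n=\sum_{k=1}^n\varepsilon_k\xi_k,\qquad \mathcal S_n(t)=\psi(t)\sum_{k=1}^n\big(\eta_kI_{[X_k\ge t]}-E\eta_kI_{[X_k\ge t]}\big).$$

For a given $\lambda>0$, the large terms contribute to the centering through the non-random function

$$R_n(t)=\psi(t)\sum_{k=1}^nE\eta_kI_{[X_k\ge t]}I_{[|\xi_k|>2\lambda b_n]}.$$

Our results are the following.

**THEOREM 0.1.** *Suppose that*

$$\limsup_{n\to\infty}\frac{|S_n|}{b_n}<\lambda\quad\text{a.s.}\tag{0.1}$$

*Then*

$$\limsup_{n\to\infty}\frac{\|\mathcal S_n+R_n\|}{b_n}\le2\lambda\quad\text{a.s.}\tag{0.2}$$

The theorem of Marcus and Zinn, with smaller constants and a converse, is an immediate consequence.

**THEOREM 0.2.** *Suppose that (0.1) holds and that, for some $\beta<\infty$,*

$$\limsup_{n\to\infty}\ \max_{j\le n}\ \sup_{t\in T}\ \frac{\psi(t)}{b_n}\Big|\sum_{k=1}^jE\eta_kI_{[X_k\ge t]}I_{[|\xi_k|>2\lambda b_n]}\Big|<\frac\beta2.\tag{0.3}$$

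*Then*

$$\limsup_{n\to\infty}\frac{\|\mathcal S_n\|}{b_n}<2\lambda+\frac\beta2\quad\text{a.s.}\tag{0.4}$$

*Only the term $j=n$ of (0.3) is needed. Moreover, under (0.1) alone, $\limsup_n\|\mathcal S_n\|/b_n<\infty$ a.s. if and only if $\limsup_n\|R_n\|/b_n<\infty$.*

For the usual weighted empirical process we obtain the corresponding form of [8, Theorem 0.2].

**THEOREM 0.3.** *Let $\eta_k=1$ for all $k$. Suppose that (0.1) holds and that*

$$\limsup_{n\to\infty}\ \sup_{s:\,\psi(s)>2\lambda b_n}\ \frac{\psi(s)}{b_n}\sum_{k=1}^nP(X_k\ge s)<\beta<\infty,\tag{0.5}$$

*where an empty supremum is $0$. Then $\limsup_n\|\mathcal S_n\|/b_n<2\lambda+\beta$ a.s.*

In [8] both bounds are $1120\lambda+20\beta$. The proof there cuts the sequence into the blocks of Nagaev and Volodin [9]. On each block it uses a truncated probability inequality, whose denominator is controlled by a moment theorem of Hoffmann-Jørgensen [4]. It then reassembles the blocks with the Borel–Cantelli lemma and the Ottaviani–Skorohod inequality. We know of no other proof of the theorem in this generality. For i.i.d. observations and $\eta_k=1$, James [5] gives a finer, functional law.

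The blocks are unnecessary because Lévy's inequality holds for every norm, including $\max_{N\le n\le m}|y_n|/b_n$, and for every order of the summands. We may therefore sort the observations by size while the norm keeps track of time. The probability to be estimated then has only to tend to zero, rather than to be summable.

The individual devices are known. Sorting the observations before applying Lévy's inequality conditionally is the basic idea of [8], where the approach is traced to Marcus and Pisier [7]. The symmetrization by Jensen's inequality is also used in [8]. Regarding a sequence of normalized sums as one vector is a familiar way to prove integrability of its supremum; see [4] and [6, Chapter 6]. Lemma 1.2 is the stopping argument of Kahane and Hoffmann-Jørgensen. Averaging over level sets is standard for VC-major classes; see, e.g., [1]. Bednorz and Martynek [3] prove a scalar version of Lemma 1.1 for monotone multipliers, and they compare tails through the function $(x-u)_+$, as we do. Bednorz and Latała [2, Theorem 8.2] have a much deeper maximal inequality for VC classes, which we do not need. Our contribution is to combine these devices so that the whole theorem is proved at once and with its best constants.

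Section 1 contains three short lemmas, and the theorems are proved in Section 2. Section 3, which is not needed for the proofs, shows that (0.4) is sharp and discusses the point $t=0$.

## 1. Some inequalities for sums of random vectors.

In this section vectors belong to a finite dimensional space with norm $|\cdot|$. Apart from the inequalities of Jensen and Markov, the only result we quote is Lévy's inequality [6, Proposition 2.3]: for independent symmetric random vectors $Y_1,\dots,Y_m$ and $u>0$,

$$P\Big(\max_{j\le m}\Big|\sum_{k=1}^jY_k\Big|>u\Big)\le2P\Big(\Big|\sum_{k=1}^mY_k\Big|>u\Big).\tag{1.1}$$

Define $f_t(x)=\psi(t)/\psi(x)$ if $x\ge t$ and $\psi(x)>0$, and $f_t(x)=0$ otherwise. Then $0\le f_t\le1$, the function $f_t$ is non-increasing on $[t,\infty)$, and

$$f_t(X_k)\,\xi_k=\psi(t)\,\eta_kI_{[X_k\ge t]}.\tag{1.2}$$

There is no difficulty with measurability. By dominated convergence, the processes considered here are left continuous at each $t>0$ where $\psi$ is continuous. Their suprema can thus be taken over the rationals and the countably many discontinuities of $\psi$ in $T$.

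**LEMMA 1.1.** *For vectors $v_1,\dots,v_m$, numbers $x_1,\dots,x_m\ge0$ and $u>0$,*

$$P\Big(\sup_t\Big|\sum_{k=1}^m\varepsilon_kf_t(x_k)v_k\Big|>u\Big)\le4P\Big(\Big|\sum_{k=1}^m\varepsilon_kv_k\Big|>u\Big).\tag{1.3}$$

PROOF. Relabel so that $x_1\le\dots\le x_m$. For $0<s<1$ the set $\{k:f_t(x_k)>s\}$ is an interval of integers, possibly empty. Hence

$$\Big|\sum_{k=1}^m\varepsilon_kf_t(x_k)v_k\Big|=\Big|\int_0^1\sum_{k:\,f_t(x_k)>s}\varepsilon_kv_k\,ds\Big|\le\max_{i\le j}\Big|\sum_{k=i}^j\varepsilon_kv_k\Big|.$$

Apply (1.1) to the $m$-tuples $(\varepsilon_kv_kI_{[k\ge i]})_{i\le m}$, normed by the maximum over $i$, and then to the vectors $\varepsilon_kv_k$ in reverse order. This gives

$$P\Big(\max_{i\le j}\Big|\sum_{k=i}^j\varepsilon_kv_k\Big|>u\Big)\le2P\Big(\max_i\Big|\sum_{k=i}^m\varepsilon_kv_k\Big|>u\Big)\le4P\Big(\Big|\sum_{k=1}^m\varepsilon_kv_k\Big|>u\Big).\qquad\square$$

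In the next two lemmas, $(V_k,X_k)$, $1\le k\le m$, are independent pairs, independent of $\{\varepsilon_k\}$, and the $V_k$ are random vectors with $|V_k|\le2\lambda$. We write

$$U=\sum_{k=1}^m\varepsilon_kV_k,\qquad p=P(|U|>\lambda).$$

**LEMMA 1.2.** *If $p\le1/4$, then $E(|U|-\lambda)_+\le12\lambda p$.*

PROOF. Let $D=E(|U|-\lambda)_+$, which is finite since $U$ is bounded. Put $U_j=\sum_{k\le j}\varepsilon_kV_k$, and let $\tau$ be the first $j\le m$ with $|U_j|>\lambda$, or $\infty$ if there is none. By (1.1), $P(\tau<\infty)\le2p$.

On $\{\tau=\infty\}$ we have $|U|\le\lambda$. On $\{\tau=j\}$ we have $|U|-\lambda\le2\lambda+|U-U_j|$. The vector $U-U_j$ is independent of $(U_1,\dots,U_j)$, and $EU_j=0$, so Jensen's inequality gives $E|U-U_j|\le E|U|\le\lambda+D$. Therefore

$$D\le\sum_{j=1}^mP(\tau=j)\big(2\lambda+E|U-U_j|\big)\le2p(3\lambda+D)\le6\lambda p+\frac D2.\qquad\square$$

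**LEMMA 1.3.** *Let $Y_k(t)=f_t(X_k)V_k$ and $M=\sup_t\big|\sum_{k=1}^m(Y_k(t)-EY_k(t))\big|$. If $p\le1/4$, then*

$$E(M-2\lambda)_+\le96\lambda p.\tag{1.4}$$

PROOF. Let $\{Y_k'\}$ be a copy of $\{Y_k\}$ independent of everything else, and put

$$W=\sup_t\Big|\sum_{k=1}^m\varepsilon_kY_k(t)\Big|,\qquad W'=\sup_t\Big|\sum_{k=1}^m\varepsilon_kY_k'(t)\Big|.$$

The processes $Y_k-Y_k'$ are independent and symmetric, so multiplying them by the signs $\varepsilon_k$ does not change their joint law. By Jensen's inequality,

$$E(M-2\lambda)_+\le E\Big(\sup_t\Big|\sum_{k=1}^m\big(Y_k(t)-Y_k'(t)\big)\Big|-2\lambda\Big)_+\le E(W+W'-2\lambda)_+\le2E(W-\lambda)_+.$$

Lemma 1.1, applied conditionally on $\{(V_k,X_k)\}$, shows that $P(W>u)\le4P(|U|>u)$. Integrating over $u>\lambda$ and using Lemma 1.2, we get

$$E(W-\lambda)_+\le4E(|U|-\lambda)_+\le48\lambda p.\qquad\square$$

## 2. Proofs of Theorems 0.1, 0.2 and 0.3.

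PROOF OF THEOREM 0.1. Let

$$A_N=\Big\{\max_{j\le n}|S_j|\le\lambda b_n\ \text{ for all }n\ge N\Big\},\qquad p_N=1-P(A_N).$$

Since $b_n$ is non-decreasing and tends to infinity, (0.1) implies that $p_N\to0$. Fix $N$ with $p_N\le1/4$, and fix $m\ge N$. For $k\le m$ consider the vector

$$V_k=\Big(\frac{\xi_k}{b_n}\,I_{[k\le n]}\,I_{[|\xi_k|\le2\lambda b_n]}\Big)_{N\le n\le m}$$

in $\mathbb R^{m-N+1}$ with the maximum norm. It is a function of $(\eta_k,X_k)$, and $|V_k|\le2\lambda$.

On $A_N$ nothing is truncated, because $|\xi_k|=|S_k-S_{k-1}|\le2\lambda b_n$ whenever $k\le n$ and $n\ge N$ (here $S_0=0$). Thus, on $A_N$, we have $U=(S_n/b_n)_{N\le n\le m}$ and $|U|\le\lambda$. It follows that $p\le p_N$. Also, by (1.2), on $A_N$ the $n$th coordinate of $\sum_{k\le m}(Y_k(t)-EY_k(t))$ is

$$\frac{\psi(t)}{b_n}\sum_{k=1}^n\Big(\eta_kI_{[X_k\ge t]}-E\eta_kI_{[X_k\ge t]}I_{[|\xi_k|\le2\lambda b_n]}\Big)=\frac{\mathcal S_n(t)+R_n(t)}{b_n}.$$

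So Lemma 1.3 and Markov's inequality give, for every $\delta>0$,

$$P\Big(\max_{N\le n\le m}\frac{\|\mathcal S_n+R_n\|}{b_n}>2\lambda+\delta\Big)\le p_N+P(M>2\lambda+\delta)\le\Big(1+\frac{96\lambda}{\delta}\Big)p_N.\tag{2.1}$$

Letting $m\to\infty$, then $N\to\infty$, and finally $\delta\downarrow0$, we obtain (0.2). $\square$

PROOF OF THEOREM 0.2. Let $B=\limsup_n\|R_n\|/b_n\in[0,\infty]$. By (0.2) and the triangle inequality,

$$B-2\lambda\le\limsup_{n\to\infty}\frac{\|\mathcal S_n\|}{b_n}\le B+2\lambda\quad\text{a.s.}\tag{2.2}$$

This proves the last assertion. The term $j=n$ of (0.3) shows that $B<\beta/2$, so (0.4) follows as well. $\square$

PROOF OF THEOREM 0.3. The set $H_n=\{s\ge0:\psi(s)>2\lambda b_n\}$ is empty or a half-line. Put

$$K_n=\sup_{s\in H_n}\psi(s)\sum_{k=1}^nP(X_k\ge s).$$

If $t\in H_n$, then $0\le R_n(t)\le K_n$. If $t\notin H_n$, then

$$0\le R_n(t)\le2\lambda b_n\sum_{k=1}^nP(X_k\in H_n)=\sup_{s\in H_n}2\lambda b_n\sum_{k=1}^nP(X_k\ge s)\le K_n.$$

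Hence (0.5) gives $B<\beta$, and the result follows from (2.2). $\square$

## 3. Remarks on the constants and the hypotheses.

In both remarks, $\{\zeta_k\}$ are independent, with $\zeta_k=2^k$ with probability $2^{-k}$ and $\zeta_k=0$ otherwise. Thus $E\zeta_k=1$, while almost surely $\zeta_k=0$ for all large $k$.

**REMARK 3.1.** For no $\lambda,\beta>0$ can the right side of (0.4) be replaced by a smaller number.

To see this, fix $0<a<\lambda$, $0<\rho<\beta/2$ and $0<q<1$. Let $\{\theta_k\}$ be i.i.d. and independent of $\{\zeta_k\}$, with $P(\theta_k=1)=q=1-P(\theta_k=-1)$. Take

$$\psi\equiv1,\qquad X_k\equiv1,\qquad b_n=n!,\qquad\eta_k=k!\,(a\theta_k-\rho\zeta_k).$$

Since $\sum_{k<n}k!=o(n!)$, both $\sum_{k<n}|\eta_k|$ and $\sum_{k<n}E|\eta_k|$ are $o(b_n)$, the first almost surely. Hence $|S_n|/b_n\to a$ a.s., and (0.1) holds. For large $n$ the event $\{|\eta_n|>2\lambda b_n\}$ is $\{\zeta_n\ne0\}$, so

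$$b_n^{-1}E\eta_nI_{[|\eta_n|>2\lambda b_n]}=a(2q-1)2^{-n}-\rho.$$

The left side of (0.3) therefore equals $\rho$, and (0.3) holds. On the other hand,

$$\frac{\mathcal S_n(1)}{b_n}=a(\theta_n+1-2q)+\rho+o(1)\quad\text{a.s.},$$

and almost surely $\theta_n=1$ infinitely often. Thus $\limsup_n\|\mathcal S_n\|/b_n\ge2a(1-q)+\rho$ a.s., which can be made arbitrarily close to $2\lambda+\beta/2$.

This example uses random multipliers $\eta_k$. We make no claim of optimality for Theorem 0.3.

**REMARK 3.2.** As printed, [8] defines $\|\cdot\|$ by a supremum over $t\ge0$, but writes the supremum in its condition (0.7), our (0.3), over $t>0$. The two ranges give the same suprema if $\psi(0)=0$, or if every $X_k$ is almost surely positive.

In general the hypothesis must cover the range used in the conclusion. Take $\psi\equiv1$, $X_k\equiv0$, $b_n=n$ and $\eta_k=2^k\zeta_k$. Then $S_n$ is almost surely eventually constant, and the sums in (0.3) vanish for $t>0$. Yet $|\mathcal S_n(0)|/n\to\infty$ a.s. So Theorem 0.3 of [8] has to be read with the same range in both places, and Theorem 0.2 above proves it for either choice.
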